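# Offloading Makes Cost-Sensitive Multiclass Classification Tractable at the Edge

Claude

*Autonomous unpublished manuscript*

## Abstract

We study hierarchical inference with $K$ classes. An edge device runs a small, uncalibrated model and either commits to a class or pays to offload the sample. Only offloaded samples are ever labelled. With one threshold per class there are exponentially many decision rules, and Moothedath et al. (2026) left open whether the structure of the costs allows them to be learned efficiently. We show that it does, and that the offloading cost determines how efficiently. Our policy learns only on shortlists of $r$ classes and settles their disagreements by offloading, with no approximation factor. If missing class $y$ costs $\delta_y\ge\delta$ and offloading costs $\beta<\delta$, then $r=\lceil\delta/(\delta-\beta)\rceil$ suffices. For cheap offloading, the policy takes time linear in $K$ and has $O(\sqrt T)$ regret. For every $\beta<\delta$, a polynomial-time version matches the best rule after $K^{r/2+o(1)}$ samples. This exponent is optimal under the noisy XOR hypothesis, although about $K$ samples suffice with unlimited computation. The upper bounds also cover pairwise costs with summable similarities between classes. Finally, any policy that acts as a mixture of the rules, as Hedge does, faces an NP-hard problem at every offloading cost.

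## 1 Introduction

A device that sorts scans into diagnoses, or camera frames into event types, usually has many labels to choose from, and some mistakes matter more than others. In Hierarchical Inference (HI), the device first runs a local deep learning model (LDL). It then answers locally or pays to consult a remote model (RDL). Since the LDL is rarely calibrated, the decision rule must be learned during deployment.

Moothedath et al. (2026) solved the binary problem with H2T2, which runs Hedge over pairs of thresholds. For $K$ classes they derived the optimal rule for a calibrated LDL. For an uncalibrated LDL they proposed a class of experts for each decision boundary, and asked for a scalable method that exploits the structure of the costs.

There is reason to expect a negative answer. Classes compete for each sample, so the loss does not split over boundaries. Without offloading, competing with the best choice of class-wise scores includes a ranking problem that is as hard as learning DNF formulas (Emamjomeh-Zadeh et al. 2021). We show that the offloading option removes this hardness, and we determine to what extent.

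### 1.1 Related Works

Earlier online HI policies accept or reject the LDL's own top class (Moothedath, Champati, and Gross 2024; Al-Atat et al. 2024; Chattopadhyay et al. 2025), or route samples through several layers (Zhang et al. 2026). They do not learn the boundaries between classes.

Online learning with abstention has been studied with full feedback (Neu and Zhivotovskiy 2020) and with feedback only on abstention (Gangrade et al. 2021). These algorithms enumerate the experts. Ramaswamy, Tewari, and Agarwal (2018) give convex surrogates for multiclass rejection at cost at most $1/2$. Their guarantee is consistency over all measurable rules, whereas we compete with the best rule in a possibly misspecified family. The idea of moving conflicting probability mass onto a revealing action appears in Lattimore and Szepesvári (2020).

The closest algorithm is that of Emamjomeh-Zadeh et al. (2021) for sleeping experts with one correct action. It runs Hedge on every pair of actions and combines the pairs by a tournament, losing a factor $O(\log K)$ in the loss. We borrow the pairwise learners and the tournament. Our combination rule uses offloading and loses no factor.

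To share information between shortlists we build on online matrix prediction (Hazan, Kale, and Shalev-Shwartz 2012) and local learning (Christiano 2014). Christiano's method would give the exponent $\lceil r/2\rceil$. To reach $r/2$, we prove a sequential form of the refutation argument of Abascal, Guruswami, and Kothari (2021). Our lower bounds follow Daniely, Linial, and Shalev-Shwartz (2013) in deriving sample lower bounds from random constraint satisfaction.

### 1.2 Our Contributions

- We define the *order* $r$ of a cost structure and give a lossless reduction from $K$-class HI to shortlists of $r$ classes (Theorem 1).
- We propose HI with Shortlists (HIS), which is efficient whenever the order is bounded (Theorems 2 and 3). At order two, its work per sample is that of $O(K)$ copies of H2T2.
- For class-weighted costs, we determine the exponent of the number of samples that efficient policies need, at every offloading cost (Theorem 4).
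- We show that two features of the solution are necessary. The policy cannot be a mixture of experts (Theorem 5), and the cost matrix cannot be arbitrary (Theorem 6).

Table 1 summarises the policies, with $n$ candidate thresholds per class.

| Policy | Order | Time per sample | Regret, up to constants |
|---|---|---|---|
| Hedge over all experts | any | exponential in $K$ | $(K\ln n)^{1/3}T^{2/3}$ |
| HIS | $2$ | $O(Kn^2)$ | $K\sqrt{T\ln n}$ |
| HIS | $r$ | $O((Kn)^r)$ | $(K^r\ln n)^{1/3}T^{2/3}$ |
| Spectral HIS | $r$ | $\mathrm{poly}(K,n,T)$ | $n^rK^{r/6}T^{2/3}\ln^{1/3}T$ |

*Table 1: Guarantees against all $n^K$ experts. Times exclude evaluating the scores.*

All proofs are in the appendix.

## 2 Problem Setting

**Inference Task.** In round $t\le T$, a sample $x_t$ arrives and the LDL outputs a softmax vector $f_t$ over the classes $[K]=\{1,\dots,K\}$. The RDL's answer $y_t\in[K]$ serves as the ground truth. The policy picks an action $a_t\in\{0\}\cup[K]$, where $0$ means offloading.

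**Loss Function.** A known matrix $C\in[0,1]^{K\times K}$ with zero diagonal gives the cost $C_{yk}$ of predicting $k$ when the label is $y$. The losses are
$$\ell_t(k)=C_{y_tk},\qquad \ell_t(0)=\beta_t\in[0,\beta],$$
where $\beta\in(0,1)$ is known. The policy sees $y_t$ and $\beta_t$ only if it offloads. An oblivious adversary chooses the sequence $(x_t,y_t,\beta_t)$.

We call the costs *class-weighted* if $C_{yk}=\delta_y$ for all $k\neq y$. This is the direct extension of separate false-positive and false-negative costs. We call them *uniform* if, in addition, every $\delta_y=1$.

### 2.1 Threshold-based Policies and Performance Metric

Each class $k$ has $n\ge2$ candidate score functions $u_{k,1},\dots,u_{k,n}$, and offloading has score $0$. An *expert* $\theta\in[n]^K$ selects one score function per class. Its action $\pi_\theta(x)$ is the one with the highest score, with ties going to the smallest index.

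The main example is the family of *threshold experts*. Here $\theta_k$ is identified with a point of a grid in $[0,1]$, and the score of class $k$ is
$$\theta_k-f^\top C_k, \tag{1}$$
where $C_k$ is the $k$th column of $C$. Up to ties, setting every $\theta_k=\beta$ gives the calibrated rule of Moothedath et al. (2026), and $K=2$ gives their two-threshold rules.

Our upper bounds hold for arbitrary score functions, such as rescaled logits or a separate linear head for each class. Our lower bounds use only threshold experts with two grid points.

The regret is
$$R_T=\mathbb E\sum_{t=1}^T\ell_t(a_t)-\min_\theta\sum_{t=1}^T\ell_t(\pi_\theta(x_t)).$$
A policy is *efficient* if its time per sample is polynomial in $K$, $n$ and $T$.

## 3 A Lossless Reduction to Shortlists

Let $\delta_y=\max_kC_{yk}$. We view $\delta_y-C_{yk}$ as the saving from predicting $k$, relative to the worst prediction.

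**Definition 1 (Order).** For $2\le r\le K$, the pair $(C,\beta)$ *has order $r$* if there are weights $w_1,\dots,w_K\in(0,1]$, any $r$ of which sum to at least $1$, such that
$$\sum_{k}w_k(\delta_y-C_{yk})\le\delta_y-\beta\qquad\text{for all }y .$$

**Remark 1.** In the following cases the order does not grow with $K$.

1. For class-weighted costs with all $\delta_y\ge\delta>\beta$, take $w_k=1-\beta/\delta_k$. This gives order $\lceil\delta/(\delta-\beta)\rceil$.
2. The same weights give order two exactly when $\beta\le\delta_j\delta_k/(\delta_j+\delta_k)$ for all $j\ne k$. This is the cost up to which the calibrated binary rule has an offloading region.
3. If the similarities are summable, meaning $\sum_k(1-C_{yk})\le s$ for all $y$, then $w_k=1/r$ gives order $r=\lceil s/(1-\beta)\rceil$. This covers asymmetric matrices with at most $s$ entries below $1$ in each row. It also covers ordinal costs $C_{yk}=1-\lambda^{|y-k|}$, with $s=(1+\lambda)/(1-\lambda)$.

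Define the *gains* $G_t(a)=\delta_{y_t}-\ell_t(a)$. Definition 1 gives
$$G_t(a)\ge0,\qquad\sum_{k\in[K]}w_kG_t(k)\le G_t(0)\le1,\qquad\sum_aG_t(a)\le2r. \tag{2}$$
For the last bound, at most $r-1$ classes have weight below $1/r$, and the gains of the other classes sum to at most $r$.

A *shortlist* is a set $S$ of $r$ classes. A *local expert* $\sigma\in[n]^S$ acts like an expert after all classes outside $S$ are deleted. In a given round, let $\varphi_a(\sigma)\in\{0,1\}$ indicate that $\sigma$ chooses action $a$.

Suppose each shortlist holds a distribution $\mu_S$ over its local experts, and write $\nu_S(a)=\mathbb E_{\sigma\sim\mu_S}\varphi_a(\sigma)$. These distributions need not be consistent with one another. For a family $\mathcal S$ of shortlists covering $[K]$, put
$$z_a=\min\{\nu_S(a):S\in\mathcal S,\ a\in S\cup\{0\}\},$$
and let $S_a$ be a shortlist attaining the minimum. For $\tau\ge0$, define
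$$p_k=(z_k-\tau w_k)_+,\qquad p_0=1-\sum_{k\in[K]}p_k. \tag{3}$$

**Theorem 1.** *Suppose $(C,\beta)$ has order $r$. From any local distributions and any sample, one can compute $\mathcal S$ and $\tau$ such that $p$ is a probability distribution and, for every label, every $\beta_t\le\beta$ and every expert $\theta$,*
$$\sum_ap_a\ell_t(a)-\ell_t(\pi_\theta(x_t))\ \le\ D_t(\theta):=\sum_aG_t(a)\big(\varphi_a(\theta_{S_a})-z_a\big). \tag{4}$$
*For $r=2$, only $2K$ shortlists need to be consulted, and $z_a(1-z_a)\le p_0$ for every action $a$.*

Each term of $D_t(\theta)$ is the one-round regret of a single shortlist against the restriction of $\theta$. It therefore suffices to learn well on every shortlist separately.

## 4 The HIS Policy

**Algorithm.** HIS updates at most one shortlist per offloaded sample. The random selection in step 3 is well defined by (2).

> **Algorithm 1: HIS.** The inputs are $r$, $w$, an exploration rate $\epsilon$ and a learning rate $\eta\le\epsilon$. Every $\mu_S$ starts uniform. In round $t$:
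>
> 1. Compute $z$, the shortlists $S_a$ and $p$ as in Theorem 1.
> 2. With probability $\epsilon$, explore by offloading. Otherwise draw the action from $p$. Let $P_t=\epsilon+(1-\epsilon)p_0$.
> 3. If the sample was offloaded, select each action $a$ with probability $G_t(a)/(2r)$, and select none with the remaining probability.
> 4. If $a$ was selected, multiply each $\mu_{S_a}(\sigma)$ by $\exp(\eta\varphi_a(\sigma)/P_t)$ and renormalise.

**Regret analysis.**

**Theorem 2.** *With suitable $\epsilon$ and $\eta$, HIS has the following guarantees.*

1. *At order two, $R_T\le9K\sqrt{T\ln n}$, with $O(Kn^2)$ operations per sample.*
2. *At order $r$, $R_T\le5(K^r\ln n)^{1/3}T^{2/3}$, with $O((Kn)^r)$ operations per sample.*

**Remark 2.** The powers of $T$ cannot be improved in general. With uniform costs, a fixed sample and two possible labels, the problem contains costly matching pennies. That game has regret $\Omega(\sqrt T)$ for all $\beta>0$ and $\Omega(T^{2/3})$ for $\beta>1/2$ (Bartók et al. 2014; Lattimore and Szepesvári 2020). The contribution of Theorem 2 is the removal of the exponential dependence on $K$.

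**Sharing information between shortlists.** Independent learners ignore the overlap between shortlists. We can exploit it through a potential function on lists of signed triples.

**Lemma 1.** *Let $1\le M_0\le M\le m$ be integers and let $L=\ln(12m^3)$. Consider lists $H$ of at most $m$ entries $(e_s,g_s)$, where $e_s=(i_s,j_s,k_s)\in[M_0]\times[M]\times[M]$ and $g_s=\pm1$. There is a function $W\ge0$, computable to precision $2^{-m}$ in time $\mathrm{poly}(m)$, with $W(\emptyset)\le1$ and the following properties.*

1. *For every $H$ with fewer than $m$ entries and every $e$, we have $W(H,(e,+1))+W(H,(e,-1))\le2W(H)$.*
2. *For all vectors $\mathbf a,\mathbf b,\mathbf c$ with entries in $[-1,1]$,*
$$\sum_sg_s\mathbf a_{i_s}\mathbf b_{j_s}\mathbf c_{k_s}\le8\sqrt{LM\sqrt{M_0}\,m}+W(H).$$

Let $h=\lfloor r/2\rfloor$, $M=(Kn)^h$ and $M_0=(Kn)^{r-2h}$. For a local expert $\sigma$ on $S$, list the pairs $(k,\sigma_k)$ in increasing order of $k$. Split this list into three blocks of lengths $r-2h$, $h$ and $h$. The blocks form a triple $e(S,\sigma)\in[M_0]\times[M]\times[M]$.

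*Spectral HIS* keeps one list $H$, initially empty, with capacity $m=\lceil2\epsilon T\rceil$. It sets
$$\Delta(e)=\tfrac12\big[W(H,(e,+1))-W(H,(e,-1))\big],\qquad\mu_S(\sigma)\propto\Delta(e(S,\sigma))_+ ,$$
with $\mu_S$ uniform if all these values vanish. It runs steps 1 and 2 of Algorithm 1 in every round, and step 3 only in exploration rounds. Step 4 becomes:

> 4′. If $a$ was selected, draw $\sigma$ uniformly from $[n]^{S_a}$ and let $e=e(S_a,\sigma)$. Draw a sign $g$ with mean $\varphi_a(\sigma)-z_a$. Append $(e,g)$ to $H$, unless $\Delta(e)<0$ and $g=-1$.

If $H$ becomes full, the policy offloads all remaining samples.

**Theorem 3.** *At order $r$ and for $T\ge3$, Spectral HIS with suitable $\epsilon$ satisfies*
$$R_T=O\big(n^rK^{r/6}\,T^{2/3}\ln^{1/3}T\big).$$
*It is efficient. Neither the hidden constant nor the degree of its running time depends on $r$.*

## 5 Limits of Efficient Policies

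We now ask how many samples an efficient policy needs before its average regret becomes small. Throughout, $n$ is fixed, $\beta_t=\beta$, and all constants are rational.

**Definition 2.** An exponent $\gamma>0$ is *attainable* if some efficient policy has worst-case regret $o(T)$ at the horizon $T=\lceil K^\gamma\rceil$, as $K\to\infty$. Let $\gamma^*$ be the infimum of the attainable exponents.

In the *noisy $r$-XOR problem*, each equation consists of a uniformly random tuple $(i_1,\dots,i_r)$ of distinct indices in $[N]$ and a sign $b$. In the null case, $b$ is uniform. In the planted case, $b=s_{i_1}\cdots s_{i_r}$ for a hidden uniform $s\in\{\pm1\}^N$, flipped independently with probability $\rho$.

**Noisy XOR hypothesis.** For all constants $r\ge3$, $\rho\in(0,1/2)$ and $\gamma<r/2$, no polynomial-time algorithm distinguishes the two cases from $O(N^\gamma)$ equations with error probability at most $1/3$.

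Assumptions of this kind go back to Feige (2002) and Alekhnovich (2003). The threshold $N^{r/2}$ is supported by statistical-query and sum-of-squares lower bounds (Feldman, Perkins, and Vempala 2018; Kothari et al. 2017).

**Theorem 4.** *Fix $0<\beta<\delta\le1$. Consider class-weighted costs with all $\delta_y\in[\delta,1]$, and threshold experts whose grid contains $0$ and $\delta$. Under the noisy XOR hypothesis, in the worst case over these costs,*
$$\gamma^*=\frac12\left\lceil\frac{\delta}{\delta-\beta}\right\rceil .$$
*The upper bound is unconditional, and so is the lower bound for $\beta\le\delta/2$. Without the efficiency requirement, the exponent is $1$ for every $\beta$.*

| $\beta/\delta$ | $(0,\frac12]$ | $(\frac12,\frac23]$ | $(\frac23,\frac34]$ | $(\frac34,\frac45]$ | $\to1$ |
|---|---|---|---|---|---|
| Efficient policies | $1$ | $3/2$ | $2$ | $5/2$ | $\to\infty$ |
| All policies | $1$ | $1$ | $1$ | $1$ | $1$ |

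*Table 2: Exponent of $K$ in the number of samples needed to match the best expert.*

Efficiency thus leaves the exponent unchanged up to $\beta=\delta/2$, where the calibrated binary rule stops offloading. Above that cost, the exponent rises in steps of $1/2$.

Call a policy *proper* if, in each round, its action on any presented sample is distributed as that of a random expert whose law depends only on the past. Every exact implementation of H2T2 over all threshold experts is proper, since exploring amounts to following the expert that always offloads.

**Theorem 5.** *Fix any $\beta\in(0,1)$, uniform costs, and threshold experts with grid $\{0,1\}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient proper policy has regret $\mathrm{poly}(K)\,T^{1-c}$ for any constant $c>0$.*

A faster way of maintaining the Hedge weights would therefore not solve the problem, even when offloading is nearly free.

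## 6 Discussion: Dense Cost Matrices

Some restriction on $C$ is needed at low offloading costs too. The next result adapts the disjunction construction of Kanade and Steinke (2014).

**Theorem 6.** *Fix $0<c<\beta\le1/2$, and split the classes into two equal groups. Let a mistake cost $c$ within a group and $1$ across groups. Under the noisy XOR hypothesis, no exponent is attainable for threshold experts whose grid contains $0$ and $c$.*

For an arbitrary $C$ with $\beta<\min_y\delta_y$, one can still run HIS with each mistake charged at its row maximum. The resulting loss is at most $\max_{y\ne k}\delta_y/C_{yk}$ times that of the best expert, plus the regret term. We do not know whether this factor can be removed for dense matrices in which every mistake costs more than $\beta$.

We also leave open whether $\tilde O(\sqrt{KT})$ regret is efficiently achievable at order two. Our results are theoretical, and Spectral HIS is designed to establish the exponent rather than for deployment.

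## 7 Conclusion

In multiclass HI, offloading supplies labels, and it also lets a policy combine inconsistent local learners at no loss. This gives efficient policies for every cost structure of bounded order, with linear time per sample when offloading is cheap. For class-weighted costs, under the noisy XOR hypothesis, the ratio $\beta/\delta$ fixes the exponent of the number of samples that efficient learning requires.

## Appendix: Proofs

### Proof of Theorem 1

Call $\tau\ge0$ *feasible* if (3) gives $p_0\ge z_0+\tau$. In that case $p$ is a probability distribution.

*Feasibility implies (4).* Since $p_k\ge z_k-\tau w_k$, (2) gives
$$\sum_ap_aG_t(a)\ge\sum_az_aG_t(a)+\tau\Big(G_t(0)-\sum_kw_kG_t(k)\Big)\ge\sum_az_aG_t(a).$$
Let $a^*=\pi_\theta(x_t)$. Deleting competitors cannot change the winner, so $\varphi_{a^*}(\theta_{S_{a^*}})=1$. Gains are nonnegative, hence
$$G_t(a^*)\le\sum_aG_t(a)\varphi_a(\theta_{S_a}).$$
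The left side of (4) equals $G_t(a^*)-\sum_ap_aG_t(a)$, so (4) follows.

*General $r$.* Let $\mathcal S$ contain all shortlists. Let $S$ consist of the $r$ classes with the largest ratios $z_k/w_k$, and let $\tau$ be the smallest ratio in $S$. Then $p_k=0$ outside $S$, and
$$\sum_kp_k=\sum_{k\in S}z_k-\tau\sum_{k\in S}w_k\le\sum_{k\in S}\nu_S(k)-\tau=1-\nu_S(0)-\tau\le1-z_0-\tau .$$
Thus $\tau$ is feasible.

*The case $r=2$.* Run a knockout tournament of $K-1$ matches. The match $S=\{j,k\}$ is won by the class with the larger value of $\nu_S(\cdot)/w_\cdot$, with ties broken arbitrarily. Let $c$ be the champion. Let $\mathcal S$ consist of these matches and all pairs containing $c$, so that $|\mathcal S|\le2K$.

Put $\tau=\max_{k\ne c}z_k/w_k$, attained at $l$. Then $p_k=0$ for all $k\ne c$. Class $l$ lost some match $S=\{l,j\}$, so
$$\tau\le\frac{\nu_S(l)}{w_l}\le\frac{\nu_S(l)+\nu_S(j)}{w_l+w_j}\le1-\nu_S(0)\le1-z_0 .$$
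This proves feasibility if $p_c=0$. If $p_c>0$, we use $1-w_c\le w_l$ and $\{c,l\}\in\mathcal S$ to get
$$z_0+\tau+p_c=z_0+z_c+\tau(1-w_c)\le z_0+z_c+z_l\le1 .$$

Finally, $z_0\le p_0$, and $z_k\le\tau\le p_0$ for $k\ne c$, and $1-z_c\le1-p_c=p_0$. Hence $z_a(1-z_a)\le p_0$ for all $a$. ∎

### Proof of Theorem 2

Fix a best expert $\theta$, and let $\Psi=\sum_S\ln(n^r\mu_S(\theta_S))$. Initially $\Psi=0$, and always $\Psi\le\binom Kr r\ln n$.

Put $\lambda=\eta/P_t\le1$. The inequality $e^x\le1+x+x^2$ for $x\le1$ gives
$$\ln\mathbb E_{\sigma\sim\mu_{S_a}}e^{\lambda\varphi_a(\sigma)}\le\lambda z_a+\lambda^2z_a(1-z_a).$$
An update for action $a$ therefore increases $\Psi$ by at least
$$\lambda\big(\varphi_a(\theta_{S_a})-z_a\big)-\lambda^2z_a(1-z_a).$$
This update occurs with probability $P_tG_t(a)/(2r)$.

Suppose that $z_a(1-z_a)/P_t\le V$ always holds. By (2), the conditional expected increase of $\Psi$ in round $t$ is at least $\eta D_t(\theta)/(2r)-\eta^2V$. Exploration adds at most $\epsilon$ to the expected loss of a round. Summing over rounds and using (4),
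$$R_T\le\epsilon T+\frac{2r^2\binom Kr\ln n}{\eta}+2r\eta VT .$$

For $r=2$, Theorem 1 and $P_t\ge p_0$ give $V=1$. Taking $\eta=\epsilon=K\sqrt{\ln n/T}$ proves the first bound.

In general, $V=1/(4\epsilon)$ is valid. Let $\Lambda=r^3\binom Kr\ln n$, $\epsilon=(\Lambda/T)^{1/3}$ and $\eta=2\epsilon^2/r$. Then $R_T\le3\Lambda^{1/3}T^{2/3}$, and $r^3/r!\le4.5$ proves the second bound.

In either case, if the chosen $\epsilon$ exceeds $1$, the bound exceeds $T$ and holds for any policy. Consulting or updating one shortlist takes $O(rn^r)$ operations, which gives the running times. ∎

### Proof of Lemma 1

The heavy–light split and the Cauchy–Schwarz step follow Abascal, Guruswami, and Kothari (2021) and Barak and Moitra (2016). The use of matrix potentials for prediction follows Foster, Rakhlin, and Sridharan (2018). We write $E_{jk}$ for a matrix unit and $|\cdot|$ for the Euclidean norm.

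*Matrix tests.* A *test* consists of a number $\eta>0$ and a rule that assigns each entry $s$ a matrix $Q_s$ of fixed dimensions. The matrix may depend on $e_s$ and on earlier entries, but not on $g_s$. Put
$$X_s=\eta\begin{pmatrix}0&Q_s\\Q_s^\top&0\end{pmatrix},\qquad V(H)=\operatorname{tr}\exp\sum_s\big(g_sX_s-X_s^2/2\big).$$

For a fixed symmetric matrix $A$ and a random symmetric matrix $Y$, Lieb's theorem gives $\mathbb E\operatorname{tr}e^{A+Y}\le\operatorname{tr}\exp(A+\ln\mathbb Ee^Y)$ (Tropp 2012). Also, $\ln\cosh X\preceq X^2/2$, and the trace exponential is monotone. Hence $V$ has property 1.

If $V(H)\le e^L$, every eigenvalue of the exponent is at most $L$. Evaluating its quadratic form at $(u,v)$ gives, for all vectors $u$ and $v$,
$$\sum_sg_s\,u^\top Q_sv\le\frac L{2\eta}\big(|u|^2+|v|^2\big)+\frac\eta4\sum_s\big(|Q_s^\top u|^2+|Q_sv|^2\big). \tag{5}$$

Below we define tests whose dimensions sum to at most $12m^2$. Let $W$ be the sum of their values $V$, divided by $12m^2$. Then $W(\emptyset)\le1$ and property 1 holds.

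If $W(H)>m$, property 2 is trivial. We therefore assume $W(H)\le m$, so that (5) holds for every test. In each test, entries that are not mentioned have $Q_s=0$.

*Heavy entries.* Let $\kappa=\lceil m/M\rceil$, so that $m\le\kappa M\le2m$. Entry $s$ is *$j$-heavy* if at least $\kappa$ earlier entries have the same pair $(i,j)$. Otherwise it is *$k$-heavy* if at least $\kappa$ earlier entries have the same pair $(i,k)$. All remaining entries are *light*.

At most $m/\kappa\le M$ pairs $(i,j)$ occur in $j$-heavy entries. Number them in order of appearance. For a $j$-heavy entry, let $Q_s$ be the $M\times M$ matrix unit whose row is the number of $(i_s,j_s)$ and whose column is $k_s$. Take $\eta=\sqrt{LM/m}$.

Apply (5) with $u_{(i,j)}=\mathbf a_i\mathbf b_j$ and $v=\mathbf c$. The $j$-heavy entries contribute at most $\frac32\sqrt{LMm}$. A symmetric test gives the same bound for the $k$-heavy entries.

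*Groups of light entries.* Let $d=\lceil m/M_0\rceil$. For each $i$, divide the light entries with first index $i$ into consecutive groups of size $d$, the last possibly incomplete. There are at most $2M_0$ groups, which we number in order of creation. For a light entry $s$, let
$$A_s=\sum_{s'}g_{s'}E_{j_{s'}k_{s'}},$$
where $s'$ ranges over the earlier entries of its group.

For each $1\le l<d$ we use one test with $\eta=\sqrt{L/\kappa}$. If $s$ is among the first $l$ entries of its group $B$, let $Q_s$ be the matrix unit with row $(B,j_s)$ and column $k_s$. Put $F_l=\sum_sg_sQ_s$.

Lightness ensures that each row is used at most $\kappa$ times. Since $m\le\kappa M$, (5) gives
$$u^\top F_l\mathbf c\le\sqrt{L\kappa}\,(|u|^2+M).$$
Choosing $u$ parallel to $F_l\mathbf c$ with $|u|^2=M$ yields $|F_l\mathbf c|^2\le4L\kappa M\le8Lm$.

If $s$ is entry $l+1$ of group $B$, then $A_s\mathbf c$ is block $B$ of $F_l\mathbf c$. Summing over the $d-1<m/M_0$ values of $l$, and adding symmetric tests for the transposes, we obtain
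$$\sum_{s\text{ light}}\big(|A_s\mathbf c|^2+|A_s^\top\mathbf b|^2\big)\le\frac{16Lm^2}{M_0}. \tag{6}$$

*The contribution of light entries.* For a group $B$, let $U_B=\sum_{s\in B}g_s\mathbf b_{j_s}\mathbf c_{k_s}$. Expanding the squares gives $\sum_BU_B^2\le m+2Z$, where
$$Z=\sum_{s\text{ light}}g_s\,(\mathbf b\otimes\mathbf b)^\top(E_{j_sk_s}\otimes A_s)(\mathbf c\otimes\mathbf c).$$
The last test uses $Q_s=E_{j_sk_s}\otimes A_s$ and $\eta=M\sqrt{M_0}/(2m)$. By (5) and (6),
$$Z\le\frac{LM^2}\eta+\frac{4\eta Lm^2}{M_0}=\frac{4LMm}{\sqrt{M_0}} .$$
Thus $\sum_BU_B^2\le9LMm/\sqrt{M_0}$. By Cauchy–Schwarz, the light entries contribute at most
$$\sum_B|U_B|\le\sqrt{2M_0\sum_BU_B^2}\le\sqrt{18LM\sqrt{M_0}\,m}.$$
Adding the heavy entries proves property 2, because $3+\sqrt{18}<8$.

The dimensions of the tests sum to at most
$$4M+2M^2+2(d-1)(2M_0M+M)\le12m^2 .$$
All matrices have dimension and norm polynomial in $m$, so truncated Taylor series compute $W$ in the stated time. ∎

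### Proof of Theorem 3

Set $\epsilon=n^r(K^{r/2}\ln T/T)^{1/3}$. If $\epsilon\ge1$, the bound is trivial and the policy may always offload.

Otherwise $T>n^{3r}K^{r/2}$. This implies $m\ge M$, so Lemma 1 applies. It also implies that there are at most $(Kn)^r\le T^2$ local experts in total, which proves the claim about running time.

*The potential does not grow in expectation.* By property 1, appending $(e,g)$ changes $W$ by at most $g\Delta(e)$. With the skipping rule of step 4′, the change is at most $g\Delta(e)_+$ in every case. (The rule is a form of the constraint reduction of Cutkosky and Orabona 2018.) Given the selected action $a$, the expected change is at most
$$n^{-r}\sum_\sigma\Delta(e(S_a,\sigma))_+\big(\varphi_a(\sigma)-z_a\big).$$
This is zero, because $z_a$ is the mean of $\varphi_a$ under $\mu_{S_a}$. Hence the final list satisfies $\mathbb EW(H)\le1$. Using approximations of $\Delta$ with error $2^{-m}$ adds at most $m2^{-m}\le1$ to this bound.

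*The list records the regret.* Fix a best expert $\theta$. Let $\mathbf a,\mathbf b,\mathbf c$ indicate the blocks all of whose pairs agree with $\theta$. At the triple $e(S,\sigma)$, their product is the indicator of $\sigma=\theta_S$. Let $Y$ be the left side of property 2 for these vectors.

Skipping an entry with $g=-1$ cannot decrease $Y$. In a round that starts with $H$ not full, the conditional expected increase of $Y$ is therefore at least
$$\epsilon\sum_a\frac{G_t(a)}{2r}\,n^{-r}\big(\varphi_a(\theta_{S_a})-z_a\big)=\frac{\epsilon D_t(\theta)}{2rn^r}.$$

By a Chernoff bound, $H$ becomes full with probability at most $e^{-\epsilon T/3}$. Now combine (4), property 2 and $M\sqrt{M_0}=(Kn)^{r/2}$:
$$R_T\le\epsilon T+Te^{-\epsilon T/3}+\frac{2rn^r}{\epsilon}\Big(8\sqrt{L(Kn)^{r/2}m}+2\Big).$$
The second term is $O(1)$, since $\epsilon T\ge T^{2/3}$. We have $L=O(\ln T)$, $m=O(\epsilon T)$ and $K^{r/2}\ln T=\epsilon^3Tn^{-3r}$. The third term is thus $O(rn^{-r/4}\epsilon T)=O(\epsilon T)$. ∎

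### Proof of Theorem 4

Let $r=\lceil\delta/(\delta-\beta)\rceil$. By Remark 1 and Theorem 3, every $\gamma>r/2$ is attainable. Without the efficiency requirement, Hedge with uniform exploration has regret $O((K\ln n)^{1/3}T^{2/3})$ (Cesa-Bianchi, Lugosi, and Stoltz 2005). This is $o(T)$ for every $\gamma>1$.

For the lower bounds, take all $\delta_y=\delta$ and rescale so that $\delta=1$. Call class $k$ *enabled* if $\theta_k=1$ and *disabled* if $\theta_k=0$. Its score (1) is $\theta_k-1+f_k$. An expert with thresholds in $\{0,1\}$ therefore predicts the enabled class with the largest positive $f_k$, and offloads if there is none.

*No policy achieves $\gamma<1$.* For $t\le T\le K$, let $f_t$ be the $t$th unit vector. Independently in each round, let $y_t=t$ with probability $1-\beta$, and otherwise let $y_t$ be uniform over the other classes. For large $K$, every action has conditional expected loss at least $\beta$.

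The expert that enables class $t$ exactly when $y_t=t$ has expected loss $\beta^2$ per round. So some sequence has $R_T\ge\beta(1-\beta)T$. This settles the case $r=2$.

*The reduction for $r\ge3$.* Here $\beta>1/2$. Let
$$q=1-(r-1)(1-\beta)\in(0,1-\beta],\qquad\rho=q/4 .$$
Use $K=2N$ classes, indexed by pairs $(i,v)\in[N]\times\{\pm1\}$. Turn each XOR equation $(i_1,\dots,i_r,b)$ into one round as follows.

1. Draw $J\in[r]$ with $\Pr(J=j)=1-\beta$ for $j<r$ and $\Pr(J=r)=q$.
2. Let $\chi=(-1)^{r-1}$ if $J=r$, and $\chi=(-1)^r$ otherwise. Draw signs $v_1,\dots,v_r$ uniformly subject to $\prod_jv_j=b\chi$.
3. Give class $(i_j,v_j)$ the softmax value $2(r+1-j)/(r(r+1))$, and give all other classes the value $0$.
4. Let the label be $(i_J,v_J)$.

In the null case, the signs are uniform and independent of $J$. Given the sample and the past, no label has probability above $1-\beta$. Every policy therefore has expected average loss at least $\beta$.

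In the planted case, consider the expert that enables exactly the classes $(i,s_i)$. Put $Z_j=v_js_{i_j}$. The expert predicts $(i_j,v_j)$ for the first $j$ with $Z_j=1$, and offloads if there is no such $j$. Given $J$, the vector $Z$ is uniform subject to its product, which equals $\chi$ with probability $1-\rho$.

In particular, $(Z_1,\dots,Z_{r-1})$ is independent of $J$. A prediction at a position $j<r$ thus has conditional expected loss $\beta$, the same as offloading.

The expert predicts at position $r$ exactly when $Z=(-1,\dots,-1,1)$. This event has probability $2^{1-r}(1-\rho)$ given $J=r$, and $2^{1-r}\rho$ given $J<r$. The expert's expected loss is therefore $\beta-\alpha$, where
$$\alpha=2^{1-r}\big[q(1-\rho)\beta-(1-q)\rho(1-\beta)\big]\ge2^{1-r}\Big[\frac{7q}{16}-\frac q8\Big]>0 .$$

Suppose some $\gamma<r/2$ were attainable. For every $s$, the corresponding policy would have expected average loss at most $\beta-\alpha+o(1)$ in the planted case. We can simulate the policy and compute its loss, since we generate the labels.

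Run it on $O(\alpha^{-2})$ disjoint batches of $T$ equations, and compare the overall average loss with $\beta-\alpha/2$. Given $s$, the batches are independent. By Hoeffding's inequality, this test distinguishes the two cases with error at most $1/3$ from $O(N^\gamma)$ equations, contradicting the hypothesis. ∎

### Proof of Theorem 5

We reduce from minimum vertex cover on a graph with vertex set $[K-1]$. Write $\mathbf e_j$ for a unit vector. We use three types of labelled sample.

| Type | Softmax vector | Label | Loss of $\theta\in\{0,1\}^K$ |
|---|---|---|---|
| A | $\mathbf e_j$ | $j$ | $\beta(1-\theta_j)$ |
| B | $\mathbf e_j$ | $K$ | $\beta+(1-\beta)\theta_j$ |
| C | $\frac23\mathbf e_j+\frac13\mathbf e_k$ | $k$ | $\theta_j+\beta(1-\theta_j)(1-\theta_k)$ |

For each edge $\{j,k\}$ with $j<k$, include type C with weight $2/\beta$ and type A with weight $2/\beta^2$. For each vertex $j$, include type B with weight $c_j/(1-\beta)$. Here $c_j=1+\omega_j/(4K^2)$, and the $\omega_j$ are independent and uniform on $[2K]$. Up to an additive constant, the total weighted loss is
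$$2\sum_{\text{edges }\{j,k\}}(1-\theta_j)(1-\theta_k)+\sum_jc_j\theta_j .$$

Since $c_j<2$ and $\sum_j(c_j-1)<1$, every minimiser is a minimum vertex cover. The isolation lemma (Mulmuley, Vazirani, and Vazirani 1987) states that independent uniform weights from $[2K]$, on a ground set of size at most $K$, give any nonempty set family a unique lightest member with probability at least $1/2$. Assume this event holds for the minimum covers.

Normalise the weights to a probability distribution. The total weight is $O(K^2)$, and the values of the displayed objective are multiples of $1/(4K^2)$. So every other choice of $(\theta_1,\dots,\theta_{K-1})$ has excess expected loss at least some $\xi=\Omega(K^{-4})$.

Feed the policy independent samples from this distribution, with $T=\mathrm{poly}(K)$ large enough that $R_T\le\xi T/10$. At a uniformly random round, the policy's random expert then encodes the optimal cover with probability at least $0.9$.

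Present $\mathbf e_j$ in that round instead of the random sample. By properness, the policy predicts $j$ with probability at least $0.9$ if $j$ is in the cover, and at most $0.1$ otherwise. Majority votes over $O(\log K)$ independent runs per vertex recover the cover with high probability. Repeating with fresh $\omega$ and keeping the smallest valid cover gives $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

### Proof of Theorem 6

Given $\gamma$, choose $r\ge3$ with $r>2\gamma$, and let $\rho=1/4$. Take $K=4N$ and identify the first group with $[N]\times\{\pm1\}$. Let $q=(\beta-c)/(1-c)\le1/2$, so that $q+(1-q)c=\beta$.

For each equation, choose the second group with probability $q$ and the first group otherwise. Draw the label uniformly from the chosen group. Let $\chi=(-1)^r$ for the second group and $\chi=(-1)^{r-1}$ for the first. Generate the signs and the softmax vector from $\chi$ as in the proof of Theorem 4.

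In the null case, the label is independent of the sample. Every action then has expected loss at least $\beta-2/K$.

In the planted case, give threshold $c$ to the classes $(i,s_i)$ and threshold $0$ to all other classes. This expert offloads if every $Z_j=-1$, and otherwise predicts a class of the first group.

Charge every such prediction $c$ when the label is in the first group, and $1$ otherwise. This can only overstate the loss. Under these charges, always predicting in the first group costs $\beta$ in expectation. Offloading when every $Z_j=-1$ saves
$$2^{1-r}\big[q(1-\rho)(1-\beta)-(1-q)\rho(\beta-c)\big]=2^{-r}q(1-\beta)>0,$$
where we used $q(1-\beta)=(1-q)(\beta-c)$. The distinguishing test from the proof of Theorem 4 now applies. ∎
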